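# Projected Gradient Descent Solves the Trust Region Subproblem with Large Steps: Exact Conditions and Global Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly which step sizes make projected gradient descent converge to the global minimizer of the trust region subproblem from an invariant half of the feasible ball containing the origin. If the iterates are projected onto the sphere, the condition is linear stability of the minimizer. If they are projected onto the ball, one further scalar test is needed. In particular, for a Hessian with extreme eigenvalues $\lambda_1\le 0$ and $\lambda_n$, the method started at the origin solves every easy-case instance if and only if the step size satisfies $\eta(\lambda_1+\lambda_n)\le 2$. We also prove explicit linear rates that hold from the first iteration and cover large steps.

## 1 Introduction

Each iteration of a trust region method minimizes a quadratic model over a ball. This is the *trust region subproblem*

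$$\begin{array}{ll}\text{minimize} & f(x)=(1/2)x^TAx+b^Tx\\ \text{subject to} & \|x\|\le R,\end{array}\tag{1}$$

where $x,b\in\mathbf R^n$, $n\ge2$, $R>0$, and $A$ is symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$ of any sign. Write $u_1,\dots,u_n$ for corresponding orthonormal eigenvectors and $\beta=\|A\|_{\rm op}$. Problem (1) can have saddle points and a non-global local minimizer. We ask for which step sizes $\eta$ projected gradient descent (PGD) nevertheless solves it.

### 1.1 Previous works

Tao and An [TA98] solved (1) by a projected gradient scheme with restarts. Nishimura and Pathak [NP18], whose main theorem we strengthen, proved that PGD started at the origin converges to the global minimizer when $\eta<1/\beta$ and $b^Tu_1\ne0$ (the *easy case*). They also derived a linear rate from a conjectured inequality.

Beck and Vaisbourd [BV18] proved global convergence for $\eta<2/\beta$, using a random start in the hard case. For the same steps, Jiang and Li [JL22] obtained local rates, and Song, Xia and Zheng [SXZ22] obtained almost sure global convergence on a lifted problem. Carmon and Duchi [CD20] proved asymptotic convergence of PGD for $\eta\le1/\beta$, and non-asymptotic rates for gradient descent on the cubic-regularized problem. Eigenvector-based and Krylov methods attain accelerated rates [HK16, CD20], and we do not compete with those methods.

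These analyses of PGD rest on the decrease of $f$, which the usual smoothness inequality guarantees only for $\eta\lambda_n<2$. Vu, Raich and Fu [VRF19, VR21] showed that on the sphere larger steps can work *locally*, and they identified the local rate and the stability threshold, which is condition (S) below. We know of no global result reaching that threshold.

This paper contains three results.

1. For each instance satisfying Assumption 2.1 below, we give necessary and sufficient conditions on $\eta$ for convergence from an invariant half-ball containing the origin (Theorem 2.7).
2. When $\lambda_1\le0$, we replace the conditions $\eta<1/\beta$ and $\eta<2/\beta$ by $\eta(\lambda_1+\lambda_n)\le2$. This is optimal for every such matrix, even from the origin (Corollary 2.9). If $\lambda_n\le|\lambda_1|$, every step size works.
3. We prove explicit global linear rates, with no conjecture (Theorem 3.3). For projection onto the sphere they cover every step strictly below the exact threshold.

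### 1.2 Notation and classical results

Let $\mathcal B(R)$ be the feasible ball, $\partial\mathcal B(R)$ its boundary, $\Pi_{\mathcal C}$ the Euclidean projection onto a set $\mathcal C$, and $f^\star$ the optimal value. From now on $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. Our proofs use one external result.

**Theorem 1.1** ([CGT00], Corollary 7.2.2). *A point $x^\star\in\mathcal B(R)$ solves (1) exactly when there is a multiplier $z\ge0$ with*
$$(A+zI)x^\star=-b,\qquad A+zI\succeq0,\qquad z(\|x^\star\|-R)=0.$$
*If $A+zI\succ0$, the solution is unique.*

## 2 Asymptotic convergence at arbitrary step sizes

### 2.1 Projected gradient descent

For $\eta>0$ we study the iteration
$$x^{(k+1)}=T(x^{(k)}),\qquad T(x)=\Pi_{\mathcal C}\big(x-\eta\nabla f(x)\big).$$
The standard method has $\mathcal C=\mathcal B(R)$, and we call it *ball PGD*. We also treat *sphere PGD*, where $\mathcal C=\partial\mathcal B(R)$. Both may start inside the ball.

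**Assumption 2.1.** The multiplier satisfies $z>0$ and $A+zI\succ0$.

If $b^Tu_1\neq0$, then $A+zI\succ0$, and $z>0$ follows whenever $\lambda_1\le0$. So the only easy-case instances left out have $z=0$ and $A\succ0$. For those, non-expansiveness of the projection already shows that ball PGD converges linearly when $\eta\lambda_n<2$.

Assumption 2.1 is in force unless stated otherwise. It gives $\|x^\star\|=R$. Put
$$M=I-\eta A,\qquad c=-\eta b,\qquad \rho=1+\eta z,\qquad N=\frac{\eta}{\rho}(A+zI),\qquad J=I-N=\frac M\rho .$$
Call a vector *tangent* if it is orthogonal to $x^\star$, and let $P$ be the orthogonal projector onto the tangent vectors. Let $\mu_-$ and $\mu_+$ be the minimum and maximum of $v^TAv$ over unit tangent vectors $v$. Our two conditions are

$$\eta(\mu_+-z)\le2,\tag{S}$$

$$\big\|(pI-M^2)^{-1}(I+M)c\big\|>R\quad\text{whenever }\rho^2<p<\|M\|^2.\tag{C}$$

The Jacobian of $T$ at $x^\star$ is $PJ$, whose spectral radius is $\theta\triangleq\|PJP\|$. Since $N\succ0$, condition (S) is equivalent to $\|PNP\|\le2$ and to $\theta\le1$. Its strict form is equivalent to $\theta<1$.

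We use (C) only together with (S), in which case the inverse exists (see Lemma 2.6). The square of its left side is then convex in $p$, so (C) is a one-dimensional convex test. If $\eta(\lambda_n-z)\le2$, then $\|M\|\le\rho$, so (S) holds and (C) is vacuous.

Dividing $x$ and $b$ by $R$, **we take $R=1$ in the remaining definitions, the lemmas and all proofs.** Then
$$T(x)=\frac{Mx+c}{\alpha(x)},$$
where $\alpha(x)=\max\{1,\|Mx+c\|\}$ for ball PGD and $\alpha(x)=\|Mx+c\|$ for sphere PGD. Write $a(x)=\alpha(x)/\rho$. Because $c=\rho Nx^\star$,
$$a(x)T(x)=x-N(x-x^\star)=x^\star+J(x-x^\star).\tag{2}$$

Let $\omega=1/(x^{\star T}N^{-1}x^\star)$ and $w=\omega N^{-1}x^\star$, so that
$$Nw=\omega x^\star,\qquad w^Tx^\star=1.\tag{3}$$
Finally, define
$$\ell(x)=w^Tx,\qquad D(x)=1-x^Tx^\star,\qquad \mathcal K=\{x\in\mathcal B(1):\ell(x)\ge0\}.$$
The half-ball $\mathcal K$ does not depend on $\eta$. It contains $0$, $x^\star$, and at least one of $\pm x$ for each feasible $x$. We often use the identity
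$$2D(x)=\|x-x^\star\|^2+1-\|x\|^2 .$$

### 2.2 Exact conditions for convergence to the global minimizer

The argument of [NP18] tracks the signs of the iterates in the eigenbasis of $A$. Large steps do not preserve all of these signs, but every step preserves the half-ball $\mathcal K$.

**Lemma 2.2.** *For every $\eta>0$ and every feasible $x$ with $\alpha(x)>0$,*
$$a(x)\,\ell(T(x))=\ell(x)+\omega D(x).\tag{4}$$
*The map $T$ is well defined and continuous on $\mathcal K$, maps $\mathcal K$ into itself, and has $x^\star$ as its only fixed point there.*

*Proof.* We have $Mx+c=\rho(x-N(x-x^\star))$, so (3) gives $\ell(Mx+c)=\rho(\ell(x)+\omega D(x))$. This is (4). The right side is positive on $\mathcal K$, since $\ell(x^\star)=1$ and $D(x)>0$ for $x\neq x^\star$. Hence $\alpha>0$ on $\mathcal K$, and $T$ maps $\mathcal K$ continuously into itself.

By (2), $x^\star$ is fixed. If $x\in\mathcal K\setminus\{x^\star\}$ were fixed, (4) would give $\alpha(x)>\rho>1$, and so $\|x\|=1$. But $\rho I-M\succ0$ implies
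$$\|x\|=\|(\alpha(x)I-M)^{-1}c\|<\|(\rho I-M)^{-1}c\|=1.\qquad\square$$

The next lemma is the central step. Stereographic projection from $x^\star$ turns a bound on tangent vectors into an inequality that holds at any distance from $x^\star$.

**Lemma 2.3.** *Suppose (S) holds. Let $x\in\mathcal K$ and $x_+=T(x)$. If $\|x_+\|=1$, then*
$$a(x)D(x_+)\le\Big(1-\frac{(1-\theta^2)(1+\ell(x_+))^2}{4}\Big)D(x)\le\frac{3+\theta^2}{4}D(x).$$

*Proof.* The second inequality follows from $\ell(x_+)\ge0$. If $x_+=x^\star$, the first reads $0\le\theta^2D(x)$. So assume $x_+\ne x^\star$, and hence $x\ne x^\star$.

Write $d=x-x^\star$, $e=x_+-x^\star$, $D=D(x)$, $D_+=D(x_+)$ and $a=a(x)$. Since $x_+^Te=D_+$ and $x^{\star T}e=-D_+$, the inner product of (2) with $e$ is
$$(1+a)D_+=d^Te-d^TNe.\tag{5}$$
The vectors $\zeta=w+d/D$ and $\zeta_+=w+e/D_+$ are tangent. By (3),
$$d^TNe=DD_+(\zeta^TN\zeta_++\omega)\ge DD_+\,\zeta^TN\zeta_+ .$$
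Expanding $\|\zeta-\zeta_+\|^2=\|d/D-e/D_+\|^2$ and using $\|d\|^2\le2D$ and $\|e\|^2=2D_+$ gives
$$d^Te\le D+D_+-\tfrac12DD_+\|\zeta-\zeta_+\|^2 .$$
Substitute both bounds in (5), and use $\zeta^TJ\zeta_+\le\theta\|\zeta\|\|\zeta_+\|$:
$$aD_+\le D-\tfrac12DD_+\big(\|\zeta\|^2+\|\zeta_+\|^2-2\zeta^TJ\zeta_+\big)\le D-\tfrac12(1-\theta^2)DD_+\|\zeta_+\|^2 .$$
Finally, $e^T\zeta_+=(\ell(x_+)-1)+2$. The Cauchy–Schwarz inequality therefore gives $2D_+\|\zeta_+\|^2\ge(1+\ell(x_+))^2$, which completes the proof. $\square$

In place of $f$ we use an energy defined on pairs of points,
$$F(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2-x^TMy-c^T(x+y).$$
This device and its period-two conclusion are classical for symmetric networks [GO80, MW89]. A related function is used for unconstrained gradient descent in [Lit26].

**Lemma 2.4.** *For $x\in\mathcal C$ and $y\in\mathcal K$,*
$$F(x,y)-F(T(y),y)\ge\tfrac12\alpha(y)\|x-T(y)\|^2.\tag{6}$$
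*If $x^{(0)}\in\mathcal K$, then $F(x^{(k)},x^{(k+1)})$ is nonincreasing once $x^{(k)}\in\mathcal C$, and every limit point $x$ of the iterates satisfies $T(T(x))=x$.*

*Proof.* With $x'=T(y)$, the left side of (6) equals
$$\tfrac12\alpha(y)\|x-x'\|^2+\tfrac12(\alpha(y)-1)(\|x'\|^2-\|x\|^2).$$
The last term vanishes for sphere PGD. For ball PGD it is nonnegative, since $\alpha(y)>1$ forces $\|x'\|=1$.

Now take $(x,y)=(x^{(k)},x^{(k+1)})$ in (6). Monotonicity follows from the symmetry of $F$. By compactness of $\mathcal K$, the energy is bounded and $\alpha$ is bounded away from zero. Summing (6) therefore gives $x^{(k+2)}-x^{(k)}\to0$, and continuity of $T$ gives the last claim. $\square$

The same energy certifies failure to converge.

**Lemma 2.5.** *Let $v$ be a unit tangent vector and let $x=(\cos\psi)x^\star+(\sin\psi)v\in\mathcal K$, where $0<|\psi|<\pi$. If*
$$\tan^2(\psi/2)\,x^{\star T}Nx^\star<v^TNv-2,$$
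*then the iterates started at $x$ do not converge.*

*Proof.* Let $y=(\cos\psi)x^\star-(\sin\psi)v$. Using $Mx^\star+c=\rho x^\star$ and $\|x\|=\|y\|=1$, we get
$$\begin{aligned}\frac{F(x,y)-F(x^\star,x^\star)}\rho&=(x-x^\star)^TN(y-x^\star)+\tfrac12\|x-y\|^2\\&=(1-\cos\psi)^2x^{\star T}Nx^\star+(2-v^TNv)\sin^2\psi<0.\end{aligned}$$
By (6), $F(x,T(x))\le F(x,y)$. The energy thus starts below $F(x^\star,x^\star)$ and never increases, so the iterates cannot tend to $x^\star$. By Lemma 2.2 they have no other possible limit. $\square$

It remains to decide when $\mathcal K$ contains a cycle of length two.

**Lemma 2.6.** *Suppose (S) holds. For sphere PGD, no $x\in\mathcal K\setminus\{x^\star\}$ satisfies $T(T(x))=x$. For ball PGD, such a point exists if and only if (C) fails.*

*Proof. Step 1: a matrix inequality.* We have $\|N^{1/2}PN^{1/2}\|=\|PNP\|\le2$. Hence
$$\rho^2I-M^2+cc^T=\rho^2(2N-NPN)\succeq0.\tag{7}$$
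For $p>\rho^2$ put $G=pI-M^2$. Then $G+cc^T\succ0$, so $G$ has at least $n-1$ positive eigenvalues. Consequently $\det G<0$ if and only if $p<\|M\|^2$. In particular, the inverse in (C) exists.

Suppose $\|M\|>\rho$, and let $Mu=mu$ with $\|u\|=1$ and $|m|=\|M\|$. Then $m\ne-1$, and (7) gives $c^Tu\ne0$. So the left side of (C) tends to infinity as $p\uparrow\|M\|^2$. By continuity, (C) fails exactly when its left side equals $1$ for some $p\in(\rho^2,\|M\|^2)$.

*Step 2: an auxiliary system.* Consider any solution $(x,y,p)$ of
$$x=My+c,\qquad py=Mx+c,\qquad\|y\|=1,\qquad p>\rho^2.\tag{8}$$
Elimination gives $Gy=(I+M)c$ and $G(x-y)=(p-1)c$. A null vector of $G$ would therefore be orthogonal to $c$, contradicting $G+cc^T\succ0$. So $G$ is invertible.

Symmetry of $M$ gives $x^T(x-c)=y^T(py-c)$, that is, $\|x\|^2-p=c^T(x-y)$. Hence
$$\|x\|^2-1=(p-1)(1+c^TG^{-1}c)=(p-1)\frac{\det(G+cc^T)}{\det G}.$$
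By Step 1, a solution of (8) has $\|x\|<1$ if and only if $p<\|M\|^2$.

*Step 3: cycles.* Suppose $x\ne x^\star$, $y=T(x)$ and $T(y)=x$. Put $p=\alpha(x)\alpha(y)$. Applying (4) twice gives
$$(p/\rho^2-1)\,\ell(x)=\omega\big(D(x)+a(x)D(y)\big)>0.\tag{9}$$
So $x\in\mathcal K$ if and only if $p>\rho^2$.

Let $x\in\mathcal K$. If $x$ and $y$ were both unit vectors, Lemma 2.3 would give $a(x)D(y)\le D(x)$ and $a(y)D(x)\le D(y)$. Their product yields $p\le\rho^2$, a contradiction. This settles sphere PGD.

For ball PGD we may now assume $\|x\|<1$, exchanging $x$ and $y$ if necessary. Then $\alpha(y)=1$ and $\alpha(x)=p>1$, so (8) holds. By Step 2, $p<\|M\|^2$ and $\|G^{-1}(I+M)c\|=1$. Thus (C) fails.

Conversely, suppose (C) fails. By Step 1 there is $p\in(\rho^2,\|M\|^2)$ for which $y=G^{-1}(I+M)c$ is a unit vector. With $x=My+c$, system (8) holds, and Step 2 gives $\|x\|<1$. Hence $T(y)=x$, $T(x)=y$ and $x\neq x^\star$. By (9), $x\in\mathcal K$. $\square$

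These lemmas combine to give the main theorem.

**Theorem 2.7** (Exact step size conditions). *Let Assumption 2.1 hold and let $\eta>0$.*

1. *Ball PGD converges to $x^\star$ from every point of $\mathcal K$ if and only if (S) and (C) hold.*
2. *Sphere PGD converges to $x^\star$ from every point of $\mathcal K$ if and only if (S) holds.*

*In particular, both methods converge to $x^\star$ from the origin whenever $\eta(\lambda_n-z)\le2$.*

*Proof.* Under the stated conditions, Lemmas 2.2, 2.4 and 2.6 show that the iterates stay in the compact set $\mathcal K$ and have $x^\star$ as their only limit point.

If (S) fails, some unit tangent vector $v$ has $v^TNv>2$. Since $\ell(x^\star)=1$, Lemma 2.5 applies for all small $\psi\ne0$. If (S) holds and (C) fails, Lemma 2.6 gives a cycle of ball PGD in $\mathcal K$. $\square$

For sphere PGD, linear stability thus implies convergence on all of $\mathcal K$, even when $\theta=1$. For ball PGD this implication is false.

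**Example 2.8.** Take $A=\mathbf{diag}(-1,99)$, $R=\eta=1$, $z=2$, $x^\star=(1,\sqrt{20})/\sqrt{21}$ and $b=-(A+2I)x^\star$. Then $\eta(\mu_+-z)=37/21<2$, so (S) holds strictly. At $p=16\in(3^2,98^2)$, the squared left side of (C) is
$$\frac1{336}+\frac{20}{21}\Big(\frac{9797}{9588}\Big)^2<0.998 .$$
So ball PGD has a cycle in $\mathcal K$, although $x^\star$ is locally attracting.

The necessity statements in Theorem 2.7 concern all starting points in $\mathcal K$. If $b$ is allowed to vary, we obtain an exact statement for the origin alone.

**Corollary 2.9.** *Fix $A$ with $\lambda_1\le0$, and fix $R,\eta>0$. Ball PGD with $x^{(0)}=0$ converges to the global minimizer for every $b$ with $b^Tu_1\ne0$ if and only if*
$$\eta(\lambda_1+\lambda_n)\le2 .$$

*Proof.* If $b^Tu_1\ne0$, then $z>-\lambda_1\ge0$. The displayed condition then gives $\eta(\lambda_n-z)<2$, and Theorem 2.7 applies.

If the condition fails, fix $z>-\lambda_1$ with $\eta(\lambda_n-z)>2$. The numbers $m_i=1-\eta\lambda_i$ satisfy $1\le m_1<\rho$ and $m_n<-\rho$. For small $\varphi\ge0$ set
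$$x^\star=(\cos\varphi)u_1+(\sin\varphi)u_n,\qquad b=-(A+zI)x^\star .$$
This instance has minimizer $x^\star$, multiplier $z$, and $b^Tu_1\ne0$. Its iterates lie in the span of $u_1$ and $u_n$. Each $x^{(k)}$ and each $\alpha_k=\alpha(x^{(k)})$ is continuous in $\varphi$. Moreover $u_n^Tx^{(k)}=(1+\xi_k)\sin\varphi$, where the continuous functions $\xi_k$ of $\varphi$ are defined by
$$\xi_0=-1,\qquad \alpha_k\xi_{k+1}=m_n\xi_k+\rho-\alpha_k .$$

At $\varphi=0$ we have $x^{(k)}=\tau_ku_1$ with $\tau_{k+1}=\min\{1,m_1\tau_k+\rho-m_1\}$. Hence $\alpha_k\le\rho$ for all $k$, and there is an index $j$ with $\tau_j=1$ and $\alpha_j=\rho$. Induction also gives $|\xi_k|\ge1$ for all $k$, because $|\xi_k|\ge1$ implies
$$\alpha_k|\xi_{k+1}|\ge\rho-(\rho-\alpha_k)=\alpha_k .$$

For small $\varphi>0$, continuity gives $\alpha_j>1$ and $\xi_{j+1}\ne0$. So $x^{(j+1)}$ is a unit vector in $\mathcal K$ different from $x^\star$. Write it as $(\cos\psi)x^\star+(\sin\psi)v$, with $v=-(\sin\varphi)u_1+(\cos\varphi)u_n$ and $\psi\neq0$. As $\varphi\to0$, we have $\psi\to0$ and $v^TNv\to1-m_n/\rho>2$. By Lemma 2.5, the iterates fail to converge for all small $\varphi>0$. $\square$

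## 3 Non-asymptotic convergence guarantees

Lemma 2.3 is a contraction up to the factor $a(x)$, which can be less than one. We first show that the product of these factors is bounded below, whatever the step size. Put
$$W_k=\prod_{j<k}a(x^{(j)}),\qquad \kappa=\frac{1+\eta z}{\eta(\lambda_1+z)}=\|N^{-1}\| .$$

**Lemma 3.1.** *If $x^{(0)}\in\mathcal K$, then for all $k\ge1$,*
$$W_k\ge\frac{\ell(x^{(0)})+\omega D(x^{(0)})}{\|w\|}.$$
*In particular, $W_k\ge1/\kappa$ when $x^{(0)}=0$.*

*Proof.* By (4), $W_k\ell(x^{(k)})$ is nondecreasing and equals $\ell(x^{(0)})+\omega D(x^{(0)})$ at $k=1$. Also $\ell(x^{(k)})\le\|w\|$. At the origin the resulting bound is $\omega/\|w\|=1/\|N^{-1}x^\star\|\ge1/\kappa$. $\square$

For ball PGD we must also control steps that end in the interior. Define
$$\Theta=\|JP\|,\qquad\gamma=\min\Big\{1-\Theta^2,\ \frac{\eta z}{\rho}\Big\},\qquad r=\min\Big\{\|J\|^2,\ \frac1{1+\gamma/4}\Big\}.$$
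We have $\theta\le\Theta\le\|J\|$, and $\|J\|<1$ exactly when $\eta(\lambda_n-z)<2$.

**Lemma 3.2.** *Suppose $\Theta<1$. For ball PGD, $x\in\mathcal K$ and $x_+=T(x)$,*
$$a(x)\|x_+-x^\star\|^2\le r\|x-x^\star\|^2,\qquad \frac{\eta z}{\rho}\big(1-\|x_+\|^2\big)\le\|x-x^\star\|^2 .$$

*Proof.* Keep the notation of Lemma 2.3, and put $s=1-\|x_+\|^2$ and $\ell_+=\ell(x_+)$. We may assume $e\ne0$. Now $x_+^Te=(\|e\|^2-s)/2$ and $x^{\star T}e=-(\|e\|^2+s)/2$. If $s>0$, then $a=1/\rho$, so in all cases $(1-a)s=\eta zs/\rho$. The inner product of (2) with $e$ becomes
$$(1+a)\|e\|^2+\frac{\eta z}{\rho}s=2d^TJe.\tag{10}$$
Thus $d^TJe\ge0$, and the inequality of arithmetic and geometric means gives
$$a\|e\|^2\big(\|e\|^2+\gamma s\big)\le(d^TJe)^2.\tag{11}$$
This already shows $a\|e\|^2\le\|J\|^2\|d\|^2$. For the other term in $r$ we distinguish two cases.

*Case 1: $x^{\star T}Je\ge0$.* Since $d=Pd-Dx^\star$, we have $d^TJe\le\Theta\|d\|\|e\|$. By (11),
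$$a\|e\|^2\le(1-\gamma)\|d\|^2\le\frac{\|d\|^2}{1+\gamma/4}.$$

*Case 2: $x^{\star T}Je<0$.* Let $t=e+D_+w$, which is tangent, and let $Q=I-J^2=(I+J)N$. By (3), $Qw=\omega(I+J)x^\star$ and $w^TQw=\omega(2-\omega)$. Hence
$$\gamma\|t\|^2\le t^TQt=e^TQe+2\omega D_+\,x^{\star T}Je-\omega^2D_+^2\le e^TQe .$$
That is, $\|Je\|^2\le\|e\|^2-\gamma\|t\|^2$.

Next take squared norms in $x^\star+t=x_++D_+w$. Using $(1-\ell_+)^2=(w^Te)^2\le2D_+\|w\|^2$ and $\ell_+\ge0$, we obtain
$$\|t\|^2+s=2D_+\ell_++D_+^2\|w\|^2\ge\tfrac12D_+(1+\ell_+)^2\ge\tfrac14\|e\|^2 .$$
So $g=\gamma\|t\|^2/\|e\|^2$ and $h=\gamma s/\|e\|^2$ satisfy $g+h\ge\gamma/4$. By (11),
$$a\|e\|^2\le\frac{1-g}{1+h}\|d\|^2\le\frac{\|d\|^2}{1+g+h}\le\frac{\|d\|^2}{1+\gamma/4}.$$

In both cases $d^TJe\le\|d\|\|e\|$. Then (10) gives $\eta zs/\rho\le2\|d\|\|e\|-\|e\|^2\le\|d\|^2$, which is the second claim. $\square$

**Theorem 3.3** (Global linear rates). *Let Assumption 2.1 hold and let $x^{(0)}=0$.*

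1. *If $\Theta<1$, and in particular if $\eta(\lambda_n-z)<2$, then $r<1$ and ball PGD satisfies, for all $k\ge1$,*
$$\|x^{(k)}-x^\star\|^2\le\kappa R^2r^k,\qquad f(x^{(k+1)})-f^\star\le\tfrac12\big(\lambda_n+2z+\eta^{-1}\big)\kappa R^2r^k .$$
2. *If $\eta(\mu_+-z)<2$, then $\theta<1$ and sphere PGD satisfies, for all $k\ge1$,*
$$\|x^{(k)}-x^\star\|^2\le2\kappa R^2\Big(\frac{3+\theta^2}4\Big)^k,\qquad f(x^{(k)})-f^\star\le(\lambda_n+z)\kappa R^2\Big(\frac{3+\theta^2}4\Big)^k .$$

*Proof.* Iterating Lemma 3.2 gives $W_k\|x^{(k)}-x^\star\|^2\le r^k$ for ball PGD. Iterating Lemma 2.3 gives $W_kD(x^{(k)})\le((3+\theta^2)/4)^k$ for sphere PGD. Lemma 3.1 turns these into the distance bounds. The bounds on $f$ follow from the identity
$$f(x)-f^\star=\tfrac12(x-x^\star)^T(A+zI)(x-x^\star)+\tfrac z2(1-\|x\|^2),$$
together with the second claim of Lemma 3.2 in the case of ball PGD. $\square$

Part 1 includes every step size allowed in [NP18], so their conditional $O(\log(1/\varepsilon))$ rate holds unconditionally. For those steps $0\preceq J\preceq I$, so $J^2\preceq J$ and $1-\Theta^2\ge\eta(\mu_-+z)/\rho$. Ball PGD therefore reaches $\|x^{(k)}-x^\star\|^2\le\varepsilon R^2$ within
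$$O\Big(\frac{\eta^{-1}+z}{\min\{\mu_-+z,\ z\}}\log\frac\kappa\varepsilon\Big)$$
iterations. The gap $\lambda_1+z$, which measures closeness to the hard case, appears only inside the logarithm.

Part 2 shows that large steps can help by an unbounded factor. Take $A=\mathbf{diag}(-1,L)$ with $L>1$, and choose $b$ so that $R=1$, $z=2$ and $(u_1^Tx^\star)^2=2/(L+1)$. Then $\mu_-=\mu_+=1$. With $\eta=1$, sphere PGD satisfies $\|x^{(k)}-x^\star\|^2\le6(3/4)^k$ for every $L$. With any $\eta<2/\beta$, even the local contraction factor $\theta$ is at least $1-6/L$.

The same proofs reach the hard case, where Assumption 2.1 fails.

**Corollary 3.4.** *Suppose $\lambda_1<0$ is simple and (1) has two distinct solutions. Let $x^{(0)}\in\mathcal B(R)$ satisfy $u_1^Tx^{(0)}\ne0$, and let $x^\star$ be the solution with $(u_1^Tx^\star)(u_1^Tx^{(0)})>0$. Then both parts of Theorem 3.3 hold for this starting point, with $\kappa$ replaced by $4R/|u_1^Tx^{(0)}|$.*

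*Proof.* By Theorem 1.1, $z=-\lambda_1$ and the two solutions differ only in the sign of their nonzero $u_1$-coordinate. So $x^\star$ is well defined, and $N$ is positive definite on tangent vectors.

Relations (3) hold with $\omega=0$ and $w=u_1/(u_1^Tx^\star)$. The proofs of (4) and of Lemmas 2.3 and 3.2 use $w$ and $\omega$ only through (3) and $\omega\ge0$. By (4), the iterates are well defined and $W_k\ell(x^{(k)})=\ell(x^{(0)})>0$. Hence $W_k\ge|u_1^Tx^{(0)}|$. Now repeat the proof of Theorem 3.3, using $\|x^{(0)}-x^\star\|^2\le4$ and $D(x^{(0)})\le2$. $\square$

One quantitative question remains. If (S) holds strictly and (C) holds, but $\Theta\ge1$, then ball PGD converges by Theorem 2.7. Its iterates eventually lie on the sphere, with $a(x^{(k)})\to1$ and $\ell(x^{(k)})\to1$, so Lemma 2.3 gives an asymptotic contraction factor of at most $\theta$. We have no explicit bound on the length of the initial phase in that range.
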